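# DesignWater and ShortWater: Minimax LLM Watermarks at Every Entropy with Nearly Optimal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion-free watermark for a large language model (LLM) couples each token with shared side information and is detected through a score function. Tsur et al. found the largest worst-case detection gap of binary scores when the guaranteed min-entropy is at most one bit. Their watermark, SimplexWater, uses a side-information alphabet of size linear in the vocabulary size $m$. We extend their theorem to every entropy level and determine how the gap depends on the alphabet size $k$. First, for every bound $\lambda$ on the token probabilities, we find the exact optimum over all scores in $[0,1]$. It is attained by a binary watermark, DesignWater. Second, we show that a randomized variant, ShortWater, is always within $3\sqrt{\ln(2m)/k}$ of the optimum. Third, we prove a converse for binary scores that holds uniformly in $\lambda\le 3/4$. For large $\lambda m$, coming within $\varepsilon$ of the optimum takes
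$$\log_2\ln(\lambda m)+2\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$$
bits of side information per token.

## 1 Introduction

An LLM watermark lets a detector recognize generated text without access to the model. At each step, the generator and the detector derive the same random value $s$ from an alphabet of size $k$. The generator favors tokens $x$ with a high score $f(x,s)$, while preserving the next-token distribution on average. The detector then looks for an unusually high mean score.

Tsur et al. [1] measure a score function by its *detection gap*. This is the increase in mean score that it guarantees for all distributions on $m$ tokens whose probabilities are at most $\lambda$. Their main theorem treats binary scores and $\lambda\ge 1/2$. In its current form, it bounds the gap by
$$\min\Big\{\frac{m}{4(m-1)},\,1-\lambda\Big\},\tag{1}$$
and shows that a balanced simplex code with $k=2(m-1)$ attains the bound. (An earlier version of [1] stated the value $m(1-\lambda)/(2(m-1))$, which is too small for $\lambda>1/2$. The correction is due to its authors, and we compare with (1) throughout.) This leaves open the optimum for $\lambda<1/2$ and, for every $\lambda$, how much side information is needed.

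**Our goal** *is to determine the detection gap as a function of all three parameters $m$, $k$ and $\lambda$.*

Our **main contributions** are:

- We find the exact optimum $V(m,\lambda)$ for every $m$ and every $\lambda\in[1/m,1)$, over all scores in $[0,1]$ (Theorems 1 and 2). At four bits of min-entropy and large $m$ it is about $0.78$, while SimplexWater gives at most $0.47$.
- We show that $k=O(\varepsilon^{-2}\log m)$ suffices to come within $\varepsilon$ of the optimum, for every $\lambda$ (Theorem 3). For fixed $\varepsilon$, this alphabet is exponentially smaller than that of SimplexWater.
- We prove a nearly matching converse with absolute constants (Theorem 4). With $R=\ln(\lambda m)/k$, the best binary score falls short of $V$ by between $c\sqrt R/\ln(e/R)$ and $C\sqrt R$, for all $\lambda\le3/4$. This is our main technical result.
- We locate a transition at $\lambda=3/4$. Above it, exact optimality takes $k=\Theta(\log m)$. At or below it, $k$ must be at least a fixed power of $\lambda m$.

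### Related Works

The closest work is [1], whose optimization problem we study unchanged. Binary scores go back to the red and green lists of [2].

**Optimal Distortion-free Watermarks.** The Correlated Channel watermark [3] is analyzed for every $\lambda$, but is optimized only among tests that match a shared symbol with a cell of a random partition. Huang et al. [4] use uniformly random rejection sets and a coupling duality to minimize the loss against a model-aware test. Proposition 1 and DesignWater apply the same two ideas to a different objective. He et al. [5] characterize sequence-level error probabilities without restricting the number of shared bits.

**List Decoding and Dispersers.** At $\lambda=1/L$, our problem is closely related to list decoding for the Z-channel. The limit $(1-1/L)L^{-1/(L-1)}$ of our optimum is the known Plotkin point of that problem [6, 7]. The double counting in Theorem 1 and the code whose columns are all words of one weight also have counterparts there. Below the Plotkin point, [7] bounds the rate by the Elias–Bassalygo method, which already for $L=2$ gives only $O(\varepsilon)$ at distance $\varepsilon$. Our converse gives $O(\varepsilon^2\ln^2(1/\varepsilon))$ for all $L$ at once. Near-quadratic bounds were known at the two extremes: for $L=2$ [8, 9], and for very large $L$, where the score matrix is a disperser [10, 11]. We know of no such bound in between.

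**Techniques.** Reducing shared randomness by sampling is standard [12]. Our converse uses the Welch bound [13]. It also borrows two-stage selection from discrepancy theory [14], a potential argument in the style of correlation rounding [15], and conditionally independent resampling from work on Sidorenko's conjecture [16]. Every step needed is proved below.

## 2 LLM Watermarking Framework

Let $\mathcal X=[1:m]$ be the vocabulary, with $m\ge2$, and let the side information $S$ be uniform on $[1:k]$. For $\lambda\in[1/m,1)$, let $\mathcal P_\lambda$ be the set of distributions $P$ on $\mathcal X$ with $\max_xP(x)\le\lambda$. We write
$$L=\lceil1/\lambda\rceil\in[2:m],\qquad r=1-(L-1)\lambda\in(0,\lambda].$$

**The Optimization Problem.** A distortion-free watermark is a coupling $P_{XS}$ of $P$ and $P_S$. Following [1], define
$$\Psi_f(P)=\max_{P_{XS}}\mathbb E_{P_{XS}}[f(X,S)]-\mathbb E_{P\,P_S}[f(X,S)],$$
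$$\mathsf D_{\rm gap}(m,k,\lambda,\mathcal F)=\max_{f\in\mathcal F}\ \min_{P\in\mathcal P_\lambda}\Psi_f(P).$$
We consider the classes $\mathcal F_{\rm bin}\subset\mathcal F_{[0,1]}$ of scores with values in $\{0,1\}$ and in $[0,1]$. We abbreviate $\mathsf D(m,k,\lambda)=\mathsf D_{\rm gap}(m,k,\lambda,\mathcal F_{\rm bin})$.

A binary score is an $m\times k$ matrix. Token $x$ is *red* in column $s$ if $f(x,s)=0$, and *green* otherwise. Our watermarks change only this matrix. Generation by optimal transport and detection by thresholding are as in [1].

**Limitations.** Both designs depend on a chosen $\lambda$, and ShortWater is a random construction. Theorem 4 covers binary scores only and leaves a logarithmic factor. Its constants are too weak to be informative at current vocabulary sizes. We report no experiments on language models.

## 3 DesignWater: The Optimal Bounded Score at Every Entropy

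For $\lambda\ge1/2$, the gap depends only on pairs of rows [1]. In general, it depends on how often larger sets of tokens are red together.

**Proposition 1.** *For $f\in\mathcal F_{\rm bin}$ and $A\subseteq\mathcal X$, let $p(A)$ be the fraction of columns in which all of $A$ is red. Then*
$$\Psi_f(P)=\sum_xP(x)\,p(\{x\})-\max_{A\subseteq\mathcal X}\big[P(A)+p(A)-1\big].$$

For $0\le j\le m$, set $\phi_j(z)=\binom zj/\binom mj$ at the integers $z\in[0:m]$, and interpolate linearly. Define
$$V(m,\lambda)=\max_{0\le z\le m}\Big\{\frac zm-\max\big(\phi_L(z),\ \phi_{L-1}(z)-r\big)\Big\}.\tag{2}$$

**Theorem 1 (Detection Gap Upper Bound).** *For all $m$, $k$ and $\lambda\in[1/m,1)$,*
$$\mathsf D_{\rm gap}(m,k,\lambda,\mathcal F_{[0,1]})\le V(m,\lambda).$$

**DesignWater: An Optimal Watermark.** The variable $z$ in (2) is the mean size of a red list. This suggests the following construction.

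**Definition 1 (DesignWater).** Let $z$ maximize (2). Let $\mu$ be the law of a uniformly random subset of $\mathcal X$ whose size is $\lfloor z\rfloor$ or $\lceil z\rceil$, with mean size $z$. If $\lambda$ is rational, we may take $z$ rational. DesignWater is then a binary score whose columns contain each red list with frequency exactly $\mu$.

**Theorem 2 (DesignWater Optimality).** *For every rational $\lambda\in[1/m,1)$, DesignWater has worst-case gap $V(m,\lambda)$.*

The proofs are in Appendices A.1–A.3. For irrational $\lambda$, Theorem 3 below shows that $V$ is still the supremum over $k$.

For $\lambda\ge1/2$, formula (2) equals $\min\{\lfloor m^2/4\rfloor/(m(m-1)),\,1-\lambda\}$, which recovers (1) for even $m$. Since $\phi_j(um)\to u^j$ uniformly in $u$, the large-vocabulary limit is
$$V_\infty(\lambda)=\max_{0\le u\le1}F(u),\qquad F(u)=u-\max(u^L,\,u^{L-1}-r).$$
Convexity gives $\phi_j(um)\le\mathbb E\,\phi_j(\mathrm{Bin}(m,u))=u^j$, so $V(m,\lambda)\ge V_\infty(\lambda)$.

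At $\lambda=1/L$ we have $u^{L-1}(1-u)\le r$. Hence $F(u)=u-u^L$ and $V_\infty=(1-1/L)L^{-1/(L-1)}$.

## 4 ShortWater: The Cost of Side Information

DesignWater has a very large alphabet. We now show that a few of its columns suffice, provided that we enlarge their green lists slightly. The enlargement makes a large set exponentially less likely to be entirely red. This pays for a union bound over all sets and removes the dependence on $L$.

**Definition 2 (ShortWater).** Let $\delta=\sqrt{\ln(2m)/k}<1$. Draw $k$ red lists independently from $\mu$. Then turn each red entry green independently with probability $\delta$.

**Theorem 3 (Achievability).**

*(a) For all $m$, $k$ and $\lambda\in[1/m,1)$,*
$$\mathsf D(m,k,\lambda)\ge V(m,\lambda)-3\sqrt{\ln(2m)/k}.$$

*(b) If $\lambda>3/4$ and $k\ge\dfrac{\ln m}{4(\lambda-3/4)^2}$ is even, then $\mathsf D(m,k,\lambda)=V(m,\lambda)=1-\lambda$.*

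Part (a) is achieved by a realization of ShortWater, and part (b) by a Gilbert–Varshamov code. For $\lambda\le3/4$, a loss of nearly the order in (a) is unavoidable.

**Theorem 4 (Side-Information Converse).** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $\lambda\le3/4$, $n=\lambda m\ge n_0$ and $\ln n\le k\le n^c$. Put $R=(\ln n)/k$ and $\Lambda=\ln(e/R)$. Then*
$$\mathsf D(m,k,\lambda)\le V_\infty(\lambda)-c\sqrt{\frac{R}{\Lambda\,\min\{\Lambda,\ln L\}}}.$$

The proof, in Appendix A.5, finds $L$ tokens that are red together more often than independent tokens would be. The main step correlates one group of tokens with every member of a second group at once. This is what keeps the bound from decaying polynomially in $L$.

**Corollary 1 (Optimal Amount of Side Information).** *There are absolute constants $c',C>0$ such that, in the setting of Theorem 4,*
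$$c'\sqrt R/\Lambda\ \le\ V(m,\lambda)-\mathsf D(m,k,\lambda)\ \le\ C\sqrt R.$$
*Moreover, for $n^{-c'}\le\varepsilon\le c'$, the least $k$ with $\mathsf D(m,k,\lambda)\ge V(m,\lambda)-\varepsilon$ satisfies*
$$\frac{c'\ln n}{\varepsilon^2\ln^2(1/\varepsilon)}\le k\le\frac{C\ln n}{\varepsilon^2}.$$

For fixed $\lambda$, Theorem 4 narrows the factor $\Lambda$ to $\sqrt\Lambda$. At $\lambda=1/2$, this remaining factor is the classical low-rate gap between the Gilbert–Varshamov bound and the bound of [8].

**The Transition at $\lambda=3/4$.** Fix $\lambda>3/4$. If $k<\log_2m$, two rows coincide and the gap is zero. By Theorem 3(b), exact optimality therefore takes $k=\Theta(\log m)$. For $\lambda\le3/4$ and large $\lambda m$, Theorem 4 excludes every $k\le(\lambda m)^c$, since repeating all columns equally often leaves the gap unchanged.

## 5 Numerical Comparison

**Detection Gap.** The rows of the balanced simplex code are indexed by $\mathbb F_2^{\log_2m}$, and its columns are the nonconstant affine functions. Let $\lambda=1/L$ with $L$ a power of two, and let $P$ be uniform on a subspace $A$ of size $L$. Then $p(\{x\})=1/2$ and $p(A)=(m/L-1)/(2(m-1))$. By Proposition 1, SimplexWater has gap at most $m(1-\lambda)/(2(m-1))$. The table gives the limits as $m\to\infty$.

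| Min-entropy | SimplexWater (at most) | DesignWater | Optimal green fraction |
|---|---|---|---|
| 1 bit | 0.250 | 0.250 | 0.500 |
| 2 bits | 0.375 | 0.472 | 0.370 |
| 3 bits | 0.438 | 0.650 | 0.257 |
| 4 bits | 0.469 | 0.779 | 0.169 |

**Alphabet Size.** For $m=2^{17}$, SimplexWater uses $k=262{,}142$. Theorem 3(b) attains the same optimal gap with $k=1180$ at $\lambda=0.8$, and with $k=132$ at $\lambda=0.9$.

## 6 Conclusion

We solved the minimax problem of [1] for bounded scores at every entropy level. For binary scores, we also determined the cost of limited side information up to a logarithmic factor. For a fixed tolerance, the number of shared bits per token grows as $\log\log m$, compared with $\log m$ for SimplexWater. It remains open to remove the logarithmic factor, to match ShortWater by an explicit construction, and to extend Theorem 4 to nonbinary scores.

## A Proofs for Sections 3 and 4

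### A.1 Proof of Proposition 1

Join a source to each token $x$ with capacity $P(x)$, and join each column to a sink with capacity $1/k$. Join $x$ to $s$ with infinite capacity when $f(x,s)=1$.

A coupling restricted to the green pairs is a flow. Conversely, a flow extends to a coupling by adding the normalized product of the unused marginals. So the largest value of $\mathbb E f(X,S)$ is the maximum flow, which equals the minimum cut
$$\min_A\big[1-P(A)+1-p(A)\big].$$
Subtracting the null mean $1-\sum_xP(x)p(\{x\})$ gives the formula. ∎

### A.2 Proof of Theorem 1

Choose distinct tokens $x_1,\dots,x_L$ uniformly at random. Let $P$ give mass $\lambda$ to each of the first $L-1$ and mass $r$ to the last. Every coupling satisfies
$$\mathbb Ef(X,S)\le\mathbb E_S\max_{i\le L}f(x_i,S),\qquad \mathbb Ef(X,S)\le r+\mathbb E_S\max_{i\le L-1}f(x_i,S).$$

Let $\Theta$ be uniform on $[0,1]$ and independent of $S$. Put $Z=\#\{x:f(x,S)\le\Theta\}$ and $z=\mathbb EZ$. Averaged over the tokens, the null mean is $1-z/m$. Since $\phi_j$ is convex,
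$$\mathbb E\max_{i\le j}f(x_i,S)=1-\mathbb E\phi_j(Z)\le1-\phi_j(z).$$
Thus the average of $\Psi_f(P)$ is at most both $z/m-\phi_L(z)$ and $z/m-\phi_{L-1}(z)+r$. It is therefore at most $V(m,\lambda)$. ∎

### A.3 Proof of Theorem 2

Let $z$ maximize (2) and put $\Delta=\max(\phi_L(z),\phi_{L-1}(z)-r)\ge0$. Under $\mu$, a set of $a$ tokens is entirely red with probability $\phi_a(z)$. We claim that
$$P(A)+\phi_{|A|}(z)-1\le\Delta\qquad\text{for all }P\in\mathcal P_\lambda,\ A\subseteq\mathcal X.\tag{A.1}$$

If $|A|\ge L$, the left side is at most $\phi_L(z)$.

For smaller sets, note that $\phi_a(z)-\phi_{a+1}(z)$ is the probability that tokens $1,\dots,a$ are red and token $m$ is green. This is nonincreasing in $a$. Hence $a\lambda+\phi_a(z)-1$ is convex on $[0:L-1]$. Its end values are $0$ and $\phi_{L-1}(z)-r$, which proves (A.1).

By Proposition 1, DesignWater has gap at least $z/m-\Delta=V(m,\lambda)$. Theorem 1 gives equality. ∎

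### A.4 Proof of Theorem 3

**(a)** The claim is trivial if $\delta\ge1$, so consider ShortWater. For $|A|=a\ge1$, write $\phi=\phi_a(z)$ and $\theta=\delta a$. The count $kp(A)$ is binomial, with success probability at most $\phi e^{-\theta}$. The Chernoff bound with parameter $\theta$ gives
$$\Pr[p(A)\ge\phi+\delta]\le\exp\big(k[\phi(1-e^{-\theta})-\theta\phi-\theta\delta]\big)\le e^{-k\delta^2a}=(2m)^{-a}.$$
The sum over nonempty $A$ is at most $e^{1/2}-1<0.65$.

By Hoeffding's inequality, $\Pr[p(\{x\})\le z/m-2\delta]\le(2m)^{-2}$. The sum over $x$ is at most $1/8$.

With probability at least $1/5$, none of these events occurs. Proposition 1 and (A.1), which does not need $\lambda$ rational, then give a gap of at least $(z/m-2\delta)-(\Delta+\delta)=V-3\delta$.

**(b)** Let $\zeta=\lambda-3/4$. By Hoeffding's inequality, a Hamming ball of relative radius $1/2-2\zeta$ in $\{0,1\}^{k/2}$ has density at most $e^{-4k\zeta^2}\le1/m$. We can therefore greedily choose $m$ words with pairwise relative distance at least $1/2-2\zeta$. Let each row of $f$ be one of these words followed by its complement.

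Then $p(\{x\})=1/2$, and $p(A)\le1/4+\zeta=\lambda-1/2$ whenever $|A|\ge2$. Hence $P(A)+p(A)-1\le\lambda-1/2$ for every $A$, and the gap is at least $1-\lambda$. Since $V\le1-\lambda$, Theorem 1 gives equality. ∎

### A.5 Proof of Theorem 4

Lemma 1 couples two copies of a random vector so that they correlate, while staying close to independent. Lemma 2 uses this coupling to find sets with a large intersection, when the typical intersection has constant density. We then reduce the theorem to that case.

**Step 1: a correlated coupling.** Let $\pi$ be a distribution with finite support. In this step, expectations are over independent $x,y\sim\pi$. A *kernel* is a symmetric function $\kappa\ge0$ on pairs from the support, with $\mathbb E_y\kappa(x,y)=1$ for every $x$. Its *cost* is $B(\kappa)=\max_x\mathbb E_y\kappa(x,y)^2\ge1$.

**Lemma 1.** *For each $\sigma\in(0,1]$ there are $c_\sigma,C_\sigma>0$ such that the following holds. Let $\xi_x\in\mathbb R^d$ satisfy $|\xi_x|\le1$, $\mathbb E\xi_x=0$ and $\mathbb E|\xi_x|^2\ge\sigma$, and put $K(x,y)=\xi_x\cdot\xi_y$. Let $h,J$ be positive integers with $hJ\le d$. Then there are $j\in[1:h]$ and a kernel $\kappa$ with*
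$$B(\kappa)^j\le(2hd/J)^{C_\sigma J},\qquad j\,\mathbb E[\kappa K]\ge c_\sigma\sqrt{hJ/d}.$$

*Proof.* Set
$$\ell=\lceil J/h\rceil,\qquad\tau_0=\tfrac{\sigma}{100}\sqrt{\ell/d},\qquad\tau=\tau_0\max\{1,\sqrt{h/J}\},\qquad\beta=\tau_0^{-(2\ell+1)}.$$
Then $\min(h,J)\,\tau\ge\frac\sigma{100}\sqrt{hJ/d}$. By compactness, we can choose two symmetric functions as follows.

- Let $\chi_1$ maximize $\mathbb E\chi_1$ subject to $0\le\chi_1\le\beta\mathbf 1_{\{K>\tau\}}$ and the row constraints $\mathbb E_y\chi_1(x,y)\le1$.
- If $J<h$, put $K^\flat=K\mathbf 1_{\{|K|\le8\tau\}}/(8\tau)$. Let $\chi_2$ maximize $\mathbb E\chi_2^2$ subject to lying pointwise between $0$ and $K^\flat$ and the row constraints $\mathbb E_y\chi_2(x,y)^2\le J/h$.

Let $W_i$ be the set of $x$ whose row constraint for $\chi_i$ is tight, with $W_2=\emptyset$ if $J\ge h$. By maximality, $\chi_1=\beta\mathbf 1_{\{K>\tau\}}$ when $x,y\notin W_1$. Likewise, if $J<h$, then $\chi_2=K^\flat$ when $x,y\notin W_2$.

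*One of the sets $W_i$ has mass at least $\sigma/4$.* Suppose not. Let $\xi'_x=\xi_x\mathbf 1_{\{x\notin W_1\cup W_2\}}$ and $K'=\xi'_x\cdot\xi'_y$. Then $\mathbb E|\xi'_x|^2\ge\sigma/2$ and $\Pr[K'>\tau]\le\mathbb E\chi_1/\beta\le1/\beta$.

The second-moment matrix of $(\xi'_x)^{\otimes\ell}$ has trace at least $(\sigma/2)^\ell$ and squared Frobenius norm $\mathbb EK'^{2\ell}$. Its rank is at most $\binom{d+\ell-1}{\ell}\le(2ed/\ell)^\ell$. Cauchy–Schwarz on its eigenvalues gives the Welch bound
$$\mathbb EK'^{2\ell}\ge(\sigma/2)^{2\ell}\big(\ell/(2ed)\big)^\ell\ge(20\tau_0)^{2\ell}.\tag{A.2}$$
Also $\mathbb EK'^{2\ell+1}=|\mathbb E(\xi'_x)^{\otimes(2\ell+1)}|^2\ge0$. Therefore
$$\mathbb E|K'|^{2\ell+1}\le2\,\mathbb E(K'_+)^{2\ell+1}\le2\tau\,\mathbb EK'^{2\ell}+2/\beta\le4\tau\,\mathbb EK'^{2\ell}.\tag{A.3}$$

If $J\ge h$, then (A.3) and Jensen's inequality give $\mathbb EK'^{2\ell}\le(4\tau_0)^{2\ell}$, contradicting (A.2).

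If $J<h$, then $\ell=1$. By (A.3), the event $|K'|>8\tau$ carries at most half of $\mathbb EK'^2$. So $\mathbb E\chi_2^2\ge400\tau_0^2/(128\tau^2)>J/h$, contradicting the row constraints.

*Constructing the kernel.* Choose $i$ with $\pi(W_i)\ge\sigma/4$. Put $\chi=\chi_i$, $\bar\chi(x)=\mathbb E_y\chi(x,y)$ and
$$\kappa(x,y)=1+\tfrac14\big(\chi(x,y)-\bar\chi(x)-\bar\chi(y)+\mathbb E\chi\big).$$
This is a kernel, because $\chi\ge-1$ and $|\bar\chi|\le1$. Since $\mathbb E\xi_x=0$, we have $\mathbb E[\kappa K]=\frac14\mathbb E[\chi K]$.

If $i=1$, take $j=\min(h,J)$. Then $j\,\mathbb E[\kappa K]\ge\sigma j\tau/16$. Also $B(\kappa)\le\max\kappa\le2\beta$ and $j\ell\le2J$, so $B(\kappa)^j\le2^J\tau_0^{-6J}$. This suffices because $\tau_0^{-2}\le(100/\sigma)^2hd/J$.

If $i=2$, take $j=h$. Since $\chi K\ge8\tau\chi^2$, we get $j\,\mathbb E[\kappa K]\ge\sigma J\tau/2$. For each $x$, the function $\kappa(x,\cdot)-1$ has mean zero and $L^2(\pi)$ norm at most $\frac12\sqrt{J/h}$. Hence $B(\kappa)^j\le e^{J/4}$. ∎

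**Step 2: intersections of constant density.** Write $\langle\cdot\rangle$ for the uniform average over a finite set $\Omega$. Given $g_1,\dots,g_q:\Omega\to\{0,1\}$ of common mean $v$, and a distribution $\pi$ on $[1:q]$, put
$$a_\pi=\sum_x\pi(x)g_x,\qquad\Phi(\pi)=\langle a_\pi^N\rangle,\qquad w(\pi)=\sum_x\pi(x)^2.$$
Let $M$ be the maximum of $\langle g_{x_1}\cdots g_{x_N}\rangle$ over distinct indices. Drawing $N$ indices independently from $\pi$ produces a repetition with probability at most $N^2w(\pi)$. Together with Jensen's inequality, this gives
$$v^N\le\Phi(\pi)\le M+N^2w(\pi).\tag{A.4}$$
In particular, $M\ge v^N-N^2/q$.

For even $N=2h$, let $T_v(a)=v^N+Nv^{N-1}(a-v)$ be the tangent to $a^N$ at $v$. For $a,v\in[0,1]$,
$$a^N-T_v(a)=(a^h-v^h)^2+2v^h\big[a^h-v^h-hv^{h-1}(a-v)\big]\ge\tfrac14(a^N-v^N)^2.\tag{A.5}$$
Fix $b=10^{-4}$.

**Lemma 2.** *There are absolute constants $c_2,C_2>0$ such that the following holds. Let $N=2h$, let $d\ge|\Omega|$ be an integer, and suppose that $q\ge(2Nd)^{C_2}$ and $v^N\in[b,1-b]$. Then $M\ge v^N+c_2\rho$, where*
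$$\rho=\min\Big\{1,\sqrt{\frac{N\ln q}{d\Lambda_0}}\Big\},\qquad\Lambda_0=\ln\big(2N(1+d/\ln q)\big).$$

*Proof.* Taking $C_2$ large ensures that $N^3\le q^{1/10}$ and $1\le\Lambda_0\le(2/C_2)\ln q$. In particular $\rho\ge d^{-1/2}$.

Let $\eta=\max\{M-v^N,\,q^{-1/10}\}$. We prove $\eta\ge c_2\rho$ with $c_2$ independent of $C_2$. This suffices, since $q^{-1/10}<c_2d^{-1/2}$ for large $C_2$. We may assume $\eta\le b^2/64$.

*A stable distribution.* Let $\pi$ maximize
$$\Phi(\pi)-N^2w(\pi)-\frac{8\eta}{\ln q}\ln\big(q\,w(\pi)\big).\tag{A.6}$$
The uniform distribution gives at least $v^N-\eta$. By (A.4), the first two terms always total at most $v^N+\eta$. It follows that
$$w(\pi)\le q^{-3/4},\qquad\Phi(\pi)\le v^N+2\eta.$$

Write $a=a_\pi$. Averaging (A.5) gives $\langle(a^N-v^N)^2\rangle\le8\eta$. By Markov's inequality, $a^N\in[b/2,1-b/2]$ on at least half of $\Omega$. On that half, $N(1-a)\ge1-a^N\ge b/2$.

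Consider the vectors $\xi_x=\sqrt{N/20}\;a^{h-1}(g_x-a)$ in $L^2(\Omega)$. They have mean zero under $\pi$, and
$$|\xi_x|^2\le\frac N{20}\langle(1-g_x)+(1-a)\rangle=\frac{N(1-v)}{10}\le\frac{\ln(1/b)}{10}<1,$$
$$\mathbb E|\xi_x|^2=\frac N{20}\langle a^{N-1}(1-a)\rangle\ge\frac{b^2}{160}=:\sigma.$$

Let $J=\lfloor c_0\ln q/\Lambda_0\rfloor$ for a small constant $c_0$. For large $C_2$ we have $J\ge1$. Apply Lemma 1 in dimension $d'=\max(d,hJ)$. Since $2hd'/J\le e^{2\Lambda_0}/c_0$, we get
$$j\ln B(\kappa)\le C_\sigma c_0\big(2+\ln(1/c_0)\big)\ln q.$$
Fix $c_0$ so that this is at most $\frac14\ln q$. Then, for an absolute constant $c_3>0$,
$$B(\kappa)^j\le q^{1/4},\qquad j\,\mathbb E[\kappa K]\ge c_3\rho.\tag{A.7}$$

Put $\pi_y(x)=\pi(x)\kappa(x,y)$ and $a_y=a_{\pi_y}$. For $y\sim\pi$, we have $\mathbb E_ya_y=a$ and $\mathbb E_yw(\pi_y)\le B(\kappa)w(\pi)\le q^{-1/2}$. Compare each $\pi_y$ with the maximizer $\pi$ in (A.6), and use the concavity of the logarithm. This gives
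$$j\big(\mathbb E_y\Phi(\pi_y)-\Phi(\pi)\big)\le N^3q^{-1/2}+\frac{8\eta}{\ln q}\,j\ln B(\kappa)\le3\eta.\tag{A.8}$$

*Sampling $N$ indices.* Draw an auxiliary index $y\sim\pi$. Then draw:

1. indices $\mathbf x=(x_1,\dots,x_j)$ independently from $\pi_y$;
2. indices $y_1,\dots,y_h$ independently from the conditional law of $y$ given $\mathbf x$;
3. a further $h-j$ indices from $\pi$, independently of everything else.

Each of these $N$ indices has marginal law $\pi$. We claim that any two coincide with probability at most $q^{-1/4}$.

A pair involving the third group coincides with probability $w(\pi)$. Next, $\Pr[x_1=x_2]=\mathbb E_yw(\pi_y)$. Since $(\mathbf x,y_1)$ has the law of $(\mathbf x,y)$, we have $\Pr[x_1=y_1]=\mathbb E_y\pi_y(y)\le\mathbb E_y\sqrt{w(\pi_y)}$. Finally, bounding a maximum by a Euclidean norm and applying Jensen's inequality,
$$\Pr[y_1=y_2]\le\mathbb E\max_y\Pr[y\mid\mathbf x]=\mathbb E_{\mathbf x\sim\pi^{\otimes j}}\max_y\pi(y)\prod_{i\le j}\kappa(x_i,y)\le\sqrt{w(\pi)B(\kappa)^j}\le q^{-1/4}.$$

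Let $I$ be the average over $\Omega$ of the product of the $N$ sampled functions. The claim gives
$$\mathbb EI\le M+N^2q^{-1/4}\le v^N+2\eta.\tag{A.9}$$

*A lower bound on $\mathbb EI$.* Given $\mathbf x$, the second group contributes the factor $\mathbb E[g_y\mid\mathbf x]^h$. By convexity, this is at least $a^{h-1}\,\mathbb E[a+h(g_y-a)\mid\mathbf x]$. Hence
$$\mathbb EI\ge\mathbb E_y\big\langle a^{N-j-1}\,a_y^j\,\big(a+h(g_y-a)\big)\big\rangle.$$

Write $a_y^j=a^j+ja^{j-1}(a_y-a)+e_y$, where $e_y\ge0$ by convexity. The first term contributes $\Phi(\pi)$. The second contributes
$$jh\,\mathbb E_y\langle a^{N-2}(a_y-a)(g_y-a)\rangle=10j\,\mathbb E[\kappa K].$$
The third contributes at least $-h\,\mathbb E_y\langle a^{N-j}e_y\rangle$. By the weighted AM–GM inequality,
$$a^{N-j}\,\mathbb E_ye_y=\mathbb E_y[a^{N-j}a_y^j]-a^N\le\frac jN\big(\mathbb E_ya_y^N-a^N\big).$$
By (A.8), the third contribution is therefore at least $-3\eta/2$.

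Comparing with (A.9) gives $10j\,\mathbb E[\kappa K]\le7\eta/2$. By (A.7), $\eta\ge c_3\rho$. ∎

**Step 3: proof of Theorem 4.** We take $c\le1/20$ small and $n_0$ large. The symbols $\gtrsim$ and $\lesssim$ hide absolute constants.

Fix a binary score, and let $G$ be its worst-case gap. By the pigeonhole principle, some set $\mathcal X'$ of $m'\ge m/(k+1)$ tokens has a common value $u=p(\{x\})$. Since $L\le2m/n$, we have $m'\ge n^{0.9}$ and $m'\ge n^{1/4}L$.

Let $M_t$ be the maximum of $p(A)$ over $t$-element sets $A\subseteq\mathcal X'$. Applying Proposition 1 to the distributions $(\lambda,\dots,\lambda,r)$ supported in $\mathcal X'$ gives
$$G\le u-\max(M_L,\ M_{L-1}-r).\tag{A.10}$$
Evaluating $F$ at $1/2$, and then at $1-\frac{\ln(L-1)}{L-1}$, gives
$$V_\infty(\lambda)\ge\frac14,\qquad V_\infty(\lambda)\ge1-\frac{1+\ln(L-1)}{L-1}.\tag{A.11}$$
The first of these bounds uses $\lambda\le3/4$. Fix an absolute constant $C_1$ such that the second bound is at least $1-\sqrt R/16$ whenever $L>C_1\Lambda/\sqrt R$.

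**Case 1: $L>C_1\Lambda/\sqrt R$.** We use the counting argument of [10, 11] to show that $G\le1-\sqrt R/8$. By (A.10), we may assume $1-u<\sqrt R/8$.

Choose a uniformly random set of $\ell=\lceil k\sqrt R/4\rceil$ columns. Since $k\sqrt R\ge\ln n\ge4$, we have $\ell\le k\sqrt R/2\le k/2$. A token of $\mathcal X'$ is red in all these columns with probability at least
$$\big(1-2(1-u)\big)^\ell\ge e^{-4(1-u)\ell}\ge n^{-1/4}.$$
For some choice of columns, at least $L$ tokens are therefore red in all of them. So $M_L\ge\sqrt R/4$, and $G\le1-\sqrt R/8\le V_\infty(\lambda)-\sqrt R/16$. This implies the theorem in Case 1.

From now on, assume $L\le C_1\Lambda/\sqrt R$. Since $\Lambda\le2/\sqrt R$, this gives $L\le2C_1k/\ln n\le k$ and $\ln L\lesssim\Lambda$. Set
$$\Gamma=\min\Big\{\frac1L,\ \sqrt{\frac R{\Lambda\ln L}}\Big\}.$$
Either $1/L\ge\sqrt R$, or else $\ln L\ge\Lambda/4$ and $1/L\ge\sqrt R/(C_1\Lambda)$. In both situations,
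$$\Gamma\gtrsim\sqrt{\frac{R}{\Lambda\min\{\Lambda,\ln L\}}}\gtrsim\frac1k.$$
It therefore suffices to prove $V_\infty(\lambda)-G\gtrsim\Gamma$, and errors of order $n^{-1/4}$ are negligible.

**Case 2: $u^L\notin[\frac1{288L},\frac78]$.** By (A.4), $M_t\ge u^t-t^2/m'$ for $t\le L$. So $G\le F(u)+n^{-1/4}$. We show that $F(u)\le V_\infty(\lambda)-1/(12L)$.

If $u^L>7/8$, then $F(u)\le1/8$. If $L=2$ and $u^2<1/576$, then $F(u)\le1/24$. In both situations (A.11) suffices.

Otherwise $L\ge3$ and $u^L<1/(288L)$. Let $u_1=(2L)^{-1/(L-2)}\ge1/6$. On $[0,u_1]$, both branches of $F$ have slope at least $1/2$. Moreover $(u_1(1-1/L))^L\ge1/(288L)$, so $u\le u_1(1-1/L)$. Hence $F(u)\le F(u_1)-1/(12L)$.

**Case 3: $u^L\in[\frac1{288L},\frac78]$.** We prove that
$$M_t-u^t\gtrsim\Gamma\qquad\text{for each }t\in\{L-1,L\}\text{ with }t\ge2.\tag{A.12}$$
For $L\ge3$, (A.10) then gives $F(u)-G\gtrsim\Gamma$. For $L=2$, it gives $u-u^2-G\gtrsim\Gamma$, and $u-u^2\le1/4\le V_\infty(\lambda)$. So (A.12) completes the proof.

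For such $t$ we have $1/(500t)\le u^t\le0.95$. We may assume $M_t\le2u^t$, since otherwise (A.12) is immediate. Put
$$\gamma=\ln(1/u),\qquad N=2\Big\lceil\frac1{400\gamma}\Big\rceil,\qquad q=\lceil\sqrt n\rceil,\qquad d=\lfloor4u^tk/b\rfloor.$$
From $0.05\le\gamma t\le\ln(500t)$ we obtain
$$N\le t,\qquad u^N\in[e^{-7},e^{-1/200}]\subset[2b,1-2b],\qquad u^tN\gtrsim1/\ln L.$$
Also $1\le d\le4k/b$, so $q\ge(2Nd)^{C_2}$ when $c$ is small and $n_0$ is large. Let $\rho$ and $\Lambda_0$ be as in Lemma 2 for these parameters. Then $\Lambda_0\le\ln(2L(1+8/(bR)))\lesssim\Lambda$, and so
$$u^t\rho\gtrsim\min\big\{u^t,\ \sqrt{u^tNR/\Lambda}\big\}\gtrsim\Gamma.\tag{A.13}$$

Draw $x_1,\dots,x_{t-N}$ and $y$ independently and uniformly from $\mathcal X'$. Let $\Omega$ be the set of columns in which all the $x_i$ are red, and put $\alpha=|\Omega|/k$. Let $v$ be the fraction of $\Omega$ in which $y$ is red, with $v=u$ if $\Omega$ is empty.

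Divide $\mathcal X'$ into at most $k+1$ classes, according to the number of red entries in $\Omega$. Let $\mathcal E$ be the event that the $x_i$ are distinct and that the class of $y$ contains at least $q$ tokens other than the $x_i$. Then
$$\Pr[\mathcal E^c]\le\frac{t^2+(k+1)(q+t)}{m'}\le n^{-1/4}.$$

Put $c_4=\min\{c_2,b^2/8\}$. We claim that, on $\mathcal E$,
$$M_t\ge\alpha\big(T_u(v)+c_4\rho\big).\tag{A.14}$$
This is trivial if $\alpha=0$. Otherwise, restrict the red indicators of $q$ such tokens to $\Omega$, and define $M$ for them as in Step 2. Then $M_t\ge\alpha M$ and $M\ge v^N-N^2/q$. There are two possibilities.

- If $v^N\notin[b,1-b]$, then $|v^N-u^N|\ge b$. By (A.5), $M\ge T_u(v)+b^2/4-N^2/q\ge T_u(v)+b^2/8$.
- If $v^N\in[b,1-b]$, then $\alpha b/2\le M_t\le2u^t$, so $|\Omega|\le d$. Lemma 2 gives $M\ge v^N+c_2\rho\ge T_u(v)+c_2\rho$.

This proves (A.14).

Let $a(s)$ be the fraction of $\mathcal X'$ that is red in column $s$, so that $\mathbb E\,a(S)=u$. Jensen's inequality and Chebyshev's association inequality give
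$$\mathbb E\alpha=\mathbb E\,a(S)^{t-N}\ge u^{t-N},\qquad\mathbb E[\alpha v]=\mathbb E\,a(S)^{t-N+1}\ge u\,\mathbb E\alpha.$$
Hence $\mathbb E[\alpha T_u(v)]\ge u^N\,\mathbb E\alpha\ge u^t$. The right side of (A.14) never exceeds $2$, so averaging it yields
$$M_t\ge u^t+c_4u^t\rho-2n^{-1/4}.$$
By (A.13), this proves (A.12) and the theorem. ∎

**Remark.** At $\lambda=1/L$ we have $F(u)=u-u^L$, so all three cases bound $u-M_L$ itself. Read the red entries as ones. Then $u-M_L$ is the relative Z-channel list-decoding radius of the constant-weight code $\mathcal X'$ [7, Section 5.1]. This gives the rate bound stated in Section 1.

### A.6 Proof of Corollary 1

The lower bound on $V-\mathsf D$ follows from Theorem 4 and $V\ge V_\infty$. If $m\le n^2$, the upper bound is Theorem 3(a).

If $m>n^2$, divide the tokens into $\tilde m=\lceil m/g\rceil\le\lceil n^2\rceil$ groups of size at most $g=\lceil1/(\lambda n)\rceil$. Give all tokens in a group the same row. Each group has probability at most $\tilde\lambda=g\lambda\in[1/n,2/n]$. Theorem 3(a) and (A.11) give
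$$\mathsf D(m,k,\lambda)\ge\mathsf D(\tilde m,k,\tilde\lambda)\ge1-O\big((\ln n)/n\big)-O(\sqrt R)=1-O(\sqrt R).$$
Since $V\le1$, this proves the first display. Taking $k$ to be a large constant times $\varepsilon^{-2}\ln n$ gives the upper bound in the second.

Finally, put $k_1=c_5\ln n/(\varepsilon\ln(1/\varepsilon))^2$ for a small constant $c_5$. Suppose that some $k\le k_1$ comes within $\varepsilon$ of $V$. By repeating columns, we may assume instead that $k\in[k_1,2k_1]$. For small $c'$, this lies in the range of Theorem 4, and
$$\sqrt R\ge\frac{\varepsilon\ln(1/\varepsilon)}{\sqrt{2c_5}},\qquad\Lambda\le3\ln(1/\varepsilon).$$
Theorem 4 then gives $V-\mathsf D\ge c\,\varepsilon/(3\sqrt{2c_5})$. This exceeds $\varepsilon$ when $c_5$ is small, a contradiction. ∎
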